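# When Rotated Eigenstructure Analysis Works: A Necessary and Sufficient Condition on the Energy-decay Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mitra proposed to locate the axis of two sources, with no energy-decay model, by rotating the coordinates until the observation matrix is closest to rank one. The existing proofs that this search is unimodal need equal powers and a rank-two matrix, which in effect is a Gaussian decay model. This paper determines the decay laws for which the search is valid. Let a source deliver energy $F(r^2)$ at range $r$. If the $3\times3$ Hankel matrix of the derivatives of each law is positive semidefinite, then the dominant singular value is an even, log-convex function of $\cos 2\vartheta$, where $\vartheta$ is the misalignment. This holds for any number of collinear sources with unequal powers and different laws, with or without a Gaussian window on their axis, and it covers spreading loss with absorption. Conversely, every $C^4$ law that violates the condition produces a spurious maximum in such a field with three sources. Monotone decay alone guarantees nothing: for two identical sources, the global maximum can be placed near any prescribed angle. Under the Hankel condition, one sweep of plane rotations finds the optimal frame in any dimension, and $M$ noisy samples give the aligned frame in the plane with mean squared error $O(1/M)$, up to the energy outside the sampled area.

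## I. Introduction

Energy-based localization usually fits a parametric decay model to the measurements [1]. Under water, such a model is seldom reliable. Matrix methods avoid it by arranging the measurements in a matrix and reading the source location from the dominant singular vectors [2].

With two sources, the singular vectors mix the two signatures. Chen and Mitra [3] observed that the mixing is simplest when a coordinate axis is parallel to the line through the sources. They proposed to find this frame by maximizing a normalized dominant singular value over rotations, and proved that the objective is unimodal in the angle. The rotation was developed further in [4] and used to count sources in [5].

These guarantees do depend on a decay model. The proof in [3] writes each source as the same product $u(x)u(y)$ in every rotated frame. This forces $u(x)u(y)=u(0)u(\sqrt{x^2+y^2})$, so $u$ is Gaussian. The model of [4] allows general decreasing laws, but its unimodality theorem [4, Thm. 4] assumes equal powers and rank at most two. A single power-law source already has infinite rank. To the best of our knowledge, unimodality has not been proved for any non-Gaussian isotropic law.

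This paper asks what must be known about the decay for the method to work. The answer is a fourth-order differential inequality. The results are the following.

- The inequality implies unimodality for any number of collinear sources with arbitrary powers and different unknown laws (Theorem 1). It is necessary for this guarantee over the fields defined in Section II (Theorem 2).
- The same inequality excludes spurious local maxima over all frames of $\mathbb R^d$ (Corollary 1).
- For a law that is merely decreasing, the best rotation can be arbitrarily wrong (Theorem 3). The nuclear norm normalization of [3] can fail even under the inequality (Proposition 1).
- The aligned frame can be estimated with an $O(1/M)$ sampling error, without matrix completion or bandwidth selection (Theorem 4).

Several tools come from elsewhere. Passing from log-convex traces to a log-convex spectral radius is Kingman's idea [6]. Convexity in squared coordinates is a familiar property of Gaussian mixtures and related classes [7], [8]. In quantum optics, a rotation of coordinates is a beam splitter, and [9] combines convexity in the transmissivity with symmetry to optimize entropy and purity. That setting corresponds to a single Gaussian width with complex amplitudes, where the statement for the dominant singular value is false [9]. The main new ingredients here are a positivity argument that uses only four derivatives of the law, and a construction showing that all of this positivity is needed.

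Section II sets up the model. Section III states the characterization, and Section IV gives two ways in which the method fails. Section V treats random samples, and Section VI concludes. Proofs are collected in the Appendix.

## II. System Model

A *law* is a continuous nonincreasing function $F:(0,\infty)\to(0,\infty)$ with $\int_0^\infty F^2<\infty$. A source at $\mathbf s$ with law $F$ generates the field $F(\|\mathbf z-\mathbf s\|^2)\in L^2(\mathbb R^2)$. The transmit power is absorbed in $F$. The Gaussian laws are $\alpha e^{-\gamma p}$.

Consider $K$ sources $\mathbf s_k=\mathbf c+\ell_k\mathbf e$ on an axis with direction $\mathbf e=(\cos\theta^*,\sin\theta^*)$. For $K=2$, collinearity is no restriction. The observed field is

$$h(\mathbf z)=e^{-\beta\|\mathbf z-\mathbf c\|^2}\sum_{k=1}^K F_k(\|\mathbf z-\mathbf s_k\|^2),\qquad \beta\ge0. \tag{1}$$

The first factor is an optional window centered on the axis, and $\beta=0$ means no window. A Gaussian window is the natural one, since it acts as a scaling of rows and columns in every frame.

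Let $\mathbf H_\theta$ be the integral operator on $L^2(\mathbb R)$ with kernel

$$h(x\cos\theta-y\sin\theta,\;x\sin\theta+y\cos\theta).$$

Up to scaling, it is the rotated observation matrix in the limit of a fine grid and a large area, the limit also used in [3], [4]. Let $\sigma(\theta)$ be its dominant singular value. The function $\sigma$ has period $\pi/2$, is symmetric about $\theta^*$, and does not depend on the origin of the coordinates.

The Frobenius norm of $\mathbf H_\theta$ equals $\|h\|_2$ for all $\theta$. Maximizing $\sigma$ is therefore the criterion of [4], and it minimizes the squared rank-one approximation error $\|h\|_2^2-\sigma(\theta)^2$.

Write $D=-d/dp$.

**Definition 1** (Admissible law). A law $F$ is *admissible* if, in the sense of distributions on $(0,\infty)$,

$$q(D)^2F\ge0\quad\text{for every real polynomial $q$ of degree at most 2.} \tag{2}$$

For $F\in C^4$, this is the Hankel condition

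$$\mathbf M_F(p)=\begin{pmatrix}F&-F'&F''\\-F'&F''&-F'''\\F''&-F'''&F''''\end{pmatrix}(p)\succeq0\quad\text{for all }p>0. \tag{3}$$

Matrices of this kind are classical in total positivity [10]. Taking $q(\gamma)=\gamma$ shows that an admissible law is convex, and hence strictly decreasing.

Every *completely monotone* law $F(p)=\int e^{-\gamma p}\,d\mu(\gamma)$, $\mu\ge0$, is admissible, because $q(D)^2F=\int q(\gamma)^2e^{-\gamma p}d\mu$. An example is spreading with absorption for a source at depth $r_0>0$,

$$F(r^2)=(r^2+r_0^2)^{-\alpha/2}\,e^{-\eta\sqrt{r^2+r_0^2}},$$

where $\alpha,\eta\ge0$ and either $\eta>0$ or $\alpha>1$. Other examples are the steady diffusion field $K_0(\eta r)$ and $e^{-r^\alpha}$ for $0<\alpha\le2$.

The admissible class is larger than this. If $\mu$ has at least three support points, then $\mathbf M_F\succ0$, so (3) survives all $C^4$-small perturbations supported in a given compact subinterval of $(0,\infty)$.

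## III. Rotated Eigenstructure Analysis for General Decay Laws

### A. The Unimodal Property

For a non-Gaussian law there is no formula for $\sigma(\theta)$. We work instead with the traces of powers of $\mathbf H_\theta\mathbf H_\theta^*$, which are sums of integrals over closed paths.

**Lemma 1** (Log-convexity of cycle integrals). *Let $n\ge2$, let $F_1,\dots,F_n$ be admissible, let $\ell_1,\dots,\ell_n\in\mathbb R$, and let $\beta\ge0$. With indices modulo $n$,*

$$Z(\mathbf t)=\int_{\mathbb R^n}\prod_{i=1}^n e^{-2\beta x_i^2}\,F_i\Big((x_{i-1}-\ell_i\sqrt{t_{i-1}})^2+(x_i-\ell_i\sqrt{t_i})^2\Big)\,d\mathbf x$$

*is log-convex on $[0,\infty)^n$.*

Each law in a cycle has two neighbors. This is the reason for the degree two in (2).

**Theorem 1** (Unimodality). *Suppose that all laws in (1) are admissible. Then*

$$\log\sigma(\theta)=f\big(\cos2(\theta-\theta^*)\big)$$

*for an even convex function $f$ on $[-1,1]$. In particular, $\sigma$ is nonincreasing on $[\theta^*,\theta^*+\frac\pi4]$.*

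*If $\beta=0$ and the sources are not all at one point, then $f$ is strictly convex. In that case $\sigma$ is strictly decreasing on $[\theta^*,\theta^*+\frac\pi4]$, and its only local maxima are $\theta^*+\frac\pi2\mathbb Z$.*

No lower bound on the separation or on the power ratios is needed. The theorem therefore applies when the aggregate field has a single peak.

### B. Necessity of the Condition

**Theorem 2** (Converse). *Let $F\in C^4(0,\infty)$ be a law that is not admissible. Then there is a field (1), with one source of law $F$ and two Gaussian sources, such that*

$$\sigma(\theta^*+\tfrac\pi6)<\sigma(\theta^*+\tfrac\pi4).$$

*Hence $\sigma$ has a local maximum in $(\theta^*+\frac\pi6,\theta^*+\frac\pi3)$. The window can be taken arbitrarily wide. If the lower right $2\times2$ block of $\mathbf M_F$ fails to be positive semidefinite somewhere, one can take $\beta=0$.*

Theorems 1 and 2 give the characterization. Let $\mathcal F$ be any family of $C^4$ laws that contains the Gaussian laws. **The function $\sigma$ is nonincreasing on $[\theta^*,\theta^*+\frac\pi4]$ for every field (1) with laws in $\mathcal F$ if and only if every law in $\mathcal F$ satisfies (3).**

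Positivity of the lower right block means that $F''$ is log-convex. It then follows that $F(p)=\int_0^\infty sF''(p+s)\,ds$ is log-convex. For example, $e^{-r^\alpha}$ has the guarantee exactly when $\alpha\le2$, with or without windows. The Gaussian, which was the only law previously covered, lies on the boundary.

### C. Three and More Dimensions

Let $h(\mathbf z)=\sum_kF_k(\|\mathbf z-\mathbf s_k\|^2)$ on $\mathbb R^d$. Here each $F_k$ is positive, continuous and nonincreasing, and each term is in $L^2(\mathbb R^d)$. The observation matrix becomes a tensor, whose dominant singular value in the frame $\mathbf R\in SO(d)$ is

$$\sigma(\mathbf R)=\max_{\|u_1\|_2=\dots=\|u_d\|_2=1}\int h(\mathbf R\mathbf z)\prod_{i=1}^du_i(z_i)\,d\mathbf z .$$

**Corollary 1** (No spurious maxima in any dimension). *Suppose that the sources are collinear and not all at one point, and that each $F_k$ satisfies (2). Then the local maxima of $\sigma$ on $SO(d)$ are exactly the frames with an axis parallel to the source line, and all of them are global.*

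*Such a frame is reached from any initial frame by visiting each of the $\binom d2$ coordinate planes once and applying the smallest rotation in that plane that maximizes $\sigma$. Each of these one-dimensional objectives is constant or strictly unimodal modulo $\pi/2$.*

## IV. Limits of the Method

### A. Monotone Decay Is Not Enough

The construction in Theorem 2 uses unequal sources and gives a spurious local maximum. The next result concerns the global maximum for two identical sources.

**Theorem 3** (Arbitrary misalignment). *For every $\vartheta_0\in[0,\frac\pi4]$ and $\eta>0$, there is a smooth, strictly decreasing law, equal to a Gaussian outside a bounded interval, with the following property. For two sources with this law at a suitable distance, and $\beta=0$, every maximizer of $\sigma$ on $[\theta^*,\theta^*+\frac\pi4]$ lies within $\eta$ of $\theta^*+\vartheta_0$.*

Thus the rank assumption in [4, Thm. 4] cannot simply be dropped.

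### B. The Nuclear Norm Normalization

The criterion of [3] is $\rho(\theta)=\sigma(\theta)/\|\mathbf H_\theta\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For completely monotone laws, its minimum identifies the axis, while its maximum need not.

**Proposition 1** (Extrema of $\rho$). *Let $\beta=0$, and let the sources not all be at one point.*

*(a) If each $F_k$ is completely monotone with $\int F_k(x^2)\,dx<\infty$, then the global minimizers of $\rho$ are exactly $\theta^*+\frac\pi4+\frac\pi2\mathbb Z$.*

*(b) There are two sources, whose laws are finite sums of Gaussian laws, for which $\theta^*$ does not maximize $\rho$.*

## V. Source Detection from Random Samples

Let $\beta=0$. Suppose that $Y_l=h(\mathbf z_l)+\xi_l$ is measured at $M$ independent uniform points $\mathbf z_l$ of a region $\mathcal A$. The noises $\xi_l$ have mean zero and variance $\nu^2$, and are independent of each other and of the points. Fix any Gaussian density $\kappa(\mathbf z)=\frac\gamma\pi e^{-\gamma\|\mathbf z\|^2}$ and put

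$$\hat h(\mathbf z)=\frac{|\mathcal A|}M\sum_{l=1}^MY_l\,\kappa(\mathbf z-\mathbf z_l).$$

Let $\hat\sigma$ and $\tilde\sigma$ be the dominant singular value functions of $\hat h$ and $h*\kappa$. Define

$$\hat\theta=\frac14\arg\int_0^{\pi/2}\hat\sigma(\theta)e^{4i\theta}d\theta,\qquad \Delta=\frac2\pi\int_0^{\pi/2}\tilde\sigma(\theta^*+\vartheta)\cos4\vartheta\,d\vartheta .$$

**Theorem 4** (Error bound). *If the laws are admissible and the sources are not all at one point, then $\Delta>0$. With the error measured modulo $\pi/2$,*

$$\mathbb E|\hat\theta-\theta^*|^2\le\frac{\pi^2}{16\Delta^2}\left[\frac{\gamma|\mathcal A|\big(\|h\|_2^2+\nu^2|\mathcal A|\big)}{2\pi M}+\int_{\mathbb R^2\setminus\mathcal A}h^2\right].$$

The last term is the energy outside the sampled area, which [3] neglects. The bandwidth affects only the constants. Gaussian smoothing preserves admissibility, so it does not bias the angle.

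In the frame aligned with the $x$-axis, the dominant right singular vector of the noise-free operator is symmetric and unimodal about the ordinate $y_0$ of the sources. The reflected correlation of [3] then gives $y_0$. If moreover $F_k=\alpha_kF$ with $F$ integrable, the Fourier transforms of the $x$- and $y$-marginals of $h$ have ratio $\sum_k\alpha_ke^{-i\xi(x_k-y_0)}/\sum_k\alpha_k$ near $\xi=0$. This determines the abscissas $x_k$ by Prony's method.

## VI. Conclusions

The rotation search needs no parametric decay model, but it does need more than monotone decay. For the collinear fields (1), the exact requirement is the Hankel condition (3), which standard spreading and absorption laws satisfy.

Two questions remain open. If windows are excluded, we have shown that (3) is sufficient and that positivity of its lower right block is necessary, but not whether that block alone suffices. Sources that are not collinear are not treated.

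## Appendix

### A. Proof of Lemma 1

*1) Reduction to smooth laws.* $Z(\mathbf t)$ is the trace of a product of $n\ge2$ Hilbert–Schmidt operators with positive kernels. It is therefore finite, positive and continuous in $\mathbf t$.

Let $\chi_\epsilon$ be a smooth probability density supported in $[\epsilon,2\epsilon]$, and set

$$F_\epsilon(p)=e^{-\epsilon p}\int F(p+s)\chi_\epsilon(s)\,ds .$$

This function is smooth on $[0,\infty)$, and all its derivatives are $O(e^{-\epsilon p})$. It is admissible, since $q(D)(e^{-\epsilon p}g)=e^{-\epsilon p}q(D+\epsilon)g$. Also $F_\epsilon\le F$ and $F_\epsilon\to F$ pointwise. By dominated convergence and continuity, it suffices to treat such laws and $\mathbf t\in(0,\infty)^n$.

*2) Differentiation along one edge.* Let $\mathcal S$ be the space of smooth functions $\Psi(\mathbf p)$ on $[0,\infty)^n$ all of whose derivatives are $O(e^{-\epsilon\sum p_i})$. Let $D_i=-\partial/\partial p_i$, and let $\mathbf 1_i$ be the $i$th basis vector. For a fixed $i$, write

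$$[\Psi](x,a)=e^{-2\beta x^2}\Psi\big(\mathbf p+(x-\ell_ia)^2\mathbf 1_i+(x-\ell_{i+1}a)^2\mathbf 1_{i+1}\big).$$

Define operators on $\mathcal S$ by

$$E_i(t)\Psi=\int_{\mathbb R}[\Psi](x,\sqrt t)\,dx,\qquad J_i\Psi=\int_0^\infty e^{-2\beta s}\Psi(\mathbf p+s\mathbf 1_i+s\mathbf 1_{i+1})\,ds,$$

$$\Gamma_i=D_i+D_{i+1}+2\beta,\qquad Q_i=(\ell_i-\ell_{i+1})^2D_iD_{i+1}+2\beta(\ell_i^2D_i+\ell_{i+1}^2D_{i+1}).$$

All these operators commute. The operators $E_i$ and $J_i$ preserve nonnegativity, and $J_i\Gamma_i$ is the identity. We claim that

$$\partial_tE_i(t)=-E_i(t)J_iQ_i. \tag{4}$$

On exponentials, (4) is a Gaussian integral. Computing as if a function were a Gaussian mixture is a device known from [11], and related rules for radial functions appear in [12]. Here is a direct proof.

Put $S_j=\ell_i^jD_i+\ell_{i+1}^jD_{i+1}$ for $j=1,2$. The chain rule gives

$$\partial_a[\Psi]=2x[S_1\Psi]-2a[S_2\Psi],\qquad \partial_x[\Psi]=-2x[\Gamma_i\Psi]+2a[S_1\Psi].$$

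Since $\Gamma_iS_2-S_1^2=Q_i$, it follows that

$$\partial_a[\Gamma_i\Psi]+\partial_x[S_1\Psi]=-2a[Q_i\Psi].$$

Integrate in $x$, use $\partial_t=(2a)^{-1}\partial_a$, and replace $\Psi$ by $J_i\Psi$. This proves (4).

*3) Positivity.* Let $\Phi(\mathbf p)=\prod_iF_i(p_i)$ and $E=\prod_iE_i(t_i)$, so that $Z=(E\Phi)(\mathbf 0)$. Fix $\mathbf w\in\mathbb R^n$ and $c\in\mathbb R$, and let $\partial_{\mathbf w}=\sum_iw_i\partial_{t_i}$. By (4),

$$(c+\partial_{\mathbf w})^2Z=\Big(E\big(c-\textstyle\sum_iw_iJ_iQ_i\big)^2\Phi\Big)(\mathbf 0)=\Big(E\,\textstyle\prod_iJ_i^2\;N^2\Phi\Big)(\mathbf 0),$$

where

$$N=c\prod_i\Gamma_i-\sum_iw_iQ_i\prod_{j\ne i}\Gamma_j .$$

The variable $D_i$ occurs only in the factors with index $i-1$ or $i$, and each of these has degree at most one in $D_i$. Hence $N=\sum_{\boldsymbol\alpha\in\{0,1,2\}^n}N_{\boldsymbol\alpha}D^{\boldsymbol\alpha}$ with real coefficients. Therefore

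$$N^2\Phi(\mathbf p)=\sum_{\boldsymbol\alpha,\boldsymbol\alpha'}N_{\boldsymbol\alpha}N_{\boldsymbol\alpha'}\prod_i\big(D^{\alpha_i+\alpha_i'}F_i\big)(p_i)\ge0,$$

because this is a quadratic form in the positive semidefinite matrix $\bigotimes_i\mathbf M_{F_i}(p_i)$.

Thus $c^2Z+2c\,\partial_{\mathbf w}Z+\partial_{\mathbf w}^2Z\ge0$ for all $c$. This gives $Z\,\partial_{\mathbf w}^2Z\ge(\partial_{\mathbf w}Z)^2$ for every $\mathbf w$. ∎

### B. Proof of Theorem 1

*1) Convexity.* Put $t=\cos^2(\theta-\theta^*)$, $a=\sqrt t$ and $b=\sqrt{1-t}$. Translations and reflections of $x$ and $y$ preserve singular values. We may therefore replace $\mathbf H_\theta$ by $H(t)=\sum_kB_k(t)$, where $B_k(t)$ has kernel

$$e^{-\beta(x^2+y^2)}F_k\big((x-\ell_ka)^2+(y-\ell_kb)^2\big).$$

For a word $\mathbf k=(k_1,\dots,k_n)$ of even length, let

$$B_{\mathbf k}=B_{k_1}B_{k_2}^*\cdots B_{k_{n-1}}B_{k_n}^*.$$

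Its trace is the integral of Lemma 1, with $t_i=t$ for even $i$ and $t_i=1-t$ for odd $i$. So $\operatorname{tr}B_{\mathbf k}(t)$ is log-convex in $t$.

Sums of log-convex functions are log-convex. Hence $\operatorname{tr}(HH^*)^m$ is log-convex, and so is

$$\|H(t)\|=\lim_{m\to\infty}\big(\operatorname{tr}(HH^*)^m\big)^{1/2m}.$$

Finally, $H(1-t)=H(t)^*$ and $2t-1=\cos2(\theta-\theta^*)$. This proves the first part.

*2) Strict convexity.* We use two standard facts.

- A compact self-adjoint operator with a strictly positive kernel has its norm as a simple eigenvalue, with a positive eigenfunction (Jentzsch's theorem).
- The trace of a trace class operator is the absolutely convergent sum of its eigenvalues (Lidskii's theorem).

Let $\beta=0$. After relabeling and moving $\mathbf c$, assume $\ell_1=0\ne\ell_2$. Then $B_1$ is self-adjoint and independent of $t$. Suppose, for a contradiction, that $\log\|H(t)\|$ is affine on a nondegenerate interval $I$. Let $u_t>0$ be the dominant unit eigenfunction of $HH^*$.

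We first show that, for each word $\mathbf k$ of even length $n$,

$$P_{\mathbf k}(t)=\langle u_t,B_{\mathbf k}(t)u_t\rangle/\|H(t)\|^n\quad\text{is constant on }I. \tag{5}$$

Let $A(t,\lambda)=(HH^*)^{n/2}+(e^\lambda-1)B_{\mathbf k}$. This is the sum over all words of length $n$, with the word $\mathbf k$ weighted by $e^\lambda$. By Lemma 1, $\operatorname{tr}A^j$ is jointly log-convex in $(t,\lambda)$.

For fixed $t$ and small $|\lambda|$, the operator $A$ has a simple eigenvalue

$$r(t,\lambda)=\|H(t)\|^n\big(1+\lambda P_{\mathbf k}(t)+O(\lambda^2)\big)$$

that exceeds the moduli of all the others. Hence $r=\lim_j(\operatorname{tr}A^j)^{1/j}$. For $t,t'\in I$ we obtain

$$r(t,0)\,r(t',0)=r\big(\tfrac{t+t'}2,0\big)^2\le r(t,\lambda)\,r(t',-\lambda).$$

This holds for small $\lambda$ of both signs, so $P_{\mathbf k}(t)=P_{\mathbf k}(t')$. This proves (5).

Apply (5) to the words $(1^{2j},2,2,1^{2j})$ and $(1^{4j+2})$, where exponents denote repetition. The ratio

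$$\|B_2(t)^*B_1^{2j}u_t\|^2\,/\,\|B_1^{2j+1}u_t\|^2$$

is constant on $I$. Let $\phi>0$ be the dominant unit eigenfunction of $B_1$. Since $\langle\phi,u_t\rangle>0$, letting $j\to\infty$ shows that $\|B_2(t)^*\phi\|$ is constant on $I$. But

$$\|B_2(t)^*\phi\|^2=\int\Big(\int F_2\big((x-\ell_2\sqrt t)^2+y^2\big)\phi(x)\,dx\Big)^2dy .$$

Both $x\mapsto F_2(x^2+y^2)$ and $\phi=B_1\phi/\|B_1\|$ are even and strictly decreasing in $|x|$. Each is thus a mixture of indicators of intervals $[-R,R]$, with a mixing measure of full support on $(0,\infty)$. The overlap of $[-R,R]$ and $[s-R',s+R']$ is nonincreasing in $s\ge0$, and strictly decreasing for $|R-R'|<s<R+R'$. So the inner integral is strictly decreasing in $t$ for almost every $y$, a contradiction. ∎

### C. Proof of Theorem 2

The idea is to place two narrow Gaussians of equal norm on opposite sides of a weak source of law $F$. Their double singular value is split by the weak source, and the splitting measures $q(D)^2F$.

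*1) Construction.* There are $p>0$ and a polynomial $q$ of degree at most two with $q(D)^2F(p)<0$. After a small perturbation and a scaling, we may assume

$$q(\gamma)=\tfrac p2\gamma^2+q_1\gamma+q_0 .$$

If the lower right block of $\mathbf M_F(p)$ is not positive semidefinite, we may also assume $q_0=0$. For small $\delta>0$, set

$$\gamma_1=2\delta^{-2},\quad\gamma_2=\delta^{-2},\quad\ell_1=\sqrt{p+q_1\delta^2},\quad\ell_2=-\sqrt p,\quad m=-\frac{q_0}{4\sqrt p},\quad\epsilon=\delta^6 .$$

Take $\beta=\delta^2$ if $q_0\ne0$, and $\beta=0$ otherwise. Define

$$h(\mathbf z)=\sum_{j=1}^2\sqrt{\frac{2\gamma_j}\pi}\,e^{-\gamma_j\|\mathbf z-\ell_j\mathbf e\|^2}+\epsilon\,e^{-\beta\|\mathbf z-m\mathbf e\|^2}F(\|\mathbf z\|^2).$$

Since $\gamma_j>\beta$, each of the first two terms is the window times a Gaussian source on the axis. So $h/\epsilon$ is a field (1) of the required kind, with $\mathbf c=m\mathbf e$.

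*2) Splitting of the singular value.* Use $t,a,b$ as in Appendix B, with $t\in[\frac14,\frac34]$. Then $H=u_1\otimes v_1+u_2\otimes v_2+\epsilon G$. Here

$$u_j(x)=(2\gamma_j/\pi)^{1/4}e^{-\gamma_j(x-\ell_ja)^2},$$

the function $v_j$ is the same with $b$ in place of $a$, and

$$G(x,y)=e^{-\beta((x-ma)^2+(y-mb)^2)}F(x^2+y^2).$$

The pairs $u_1,u_2$ and $v_1,v_2$ are orthonormal up to $O(e^{-c/\delta^2})$, and $\|G\|=O(1)$. Put $V_{jk}=\langle u_j,Gv_k\rangle$. First-order perturbation of the double eigenvalue $1$ of $H^*H$ gives

$$\|H\|^2=1+\epsilon\Big(V_{11}+V_{22}+\sqrt{(V_{11}-V_{22})^2+(V_{12}+V_{21})^2}\Big)+O(\epsilon^2), \tag{6}$$

where the bracket is the largest eigenvalue of $V+V^{\mathsf T}$.

Each $V_{jj}$ is an inner product of two fixed functions on the plane, so it does not depend on $t$. Let $X_j\sim\mathcal N(0,1/(2\gamma_j))$ be independent, and set

$$W(t)=\mathbb E\,G(\ell_1a+X_1,\ \ell_2b+X_2).$$

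With $C_\delta=\int u_1\int u_2\asymp\delta$, we have $V_{12}=C_\delta W(t)$ and $V_{21}=C_\delta W(1-t)$. All four $V_{jk}$ are positive and of exact order $\delta$, since $F(p)>0$.

*3) Expansion of $W$.* We claim that

$$W(\tfrac34)+W(\tfrac14)-2W(\tfrac12)=\tfrac1{16}\,\delta^4\,q(D)^2F(p)+o(\delta^4). \tag{7}$$

First replace $F$ by $p\mapsto e^{-\gamma p}$, keeping all parameters. Gaussian integration gives $W(t)=Ce^{-t\Lambda_1-(1-t)\Lambda_2}$, where $C\to1$ is independent of $t$ and

$$\Lambda_j=\frac{\gamma\gamma_j\ell_j^2+\beta\gamma_j(\ell_j-m)^2+\gamma\beta m^2}{\gamma+\beta+\gamma_j}=\gamma\ell_j^2-\frac{\gamma^2\ell_j^2}{\gamma_j}+\beta(\ell_j-m)^2+O(\delta^4).$$

By the choice of parameters, $\Lambda_1-\Lambda_2=\delta^2q(\gamma)+O(\delta^4)$. The left side of (7) is then

$$2W(\tfrac12)\big[\cosh\tfrac{\Lambda_1-\Lambda_2}4-1\big]=\tfrac1{16}\delta^4q(\gamma)^2e^{-\gamma p}+o(\delta^4),$$

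so (7) holds for exponentials.

For the given $F$, a Vandermonde system provides a linear combination $\tilde F$ of five decaying exponentials with the same derivatives as $F$ up to order four at $p$. The variable $P=(\ell_1a+X_1)^2+(\ell_2b+X_2)^2$ satisfies $\mathbb E|P-p|^4=O(\delta^4)$, and $(F-\tilde F)(P)=o(|P-p|^4)$ as $P\to p$. For each fixed $\eta>0$, the event $|P-p|>\eta$ contributes an exponentially small amount, by Cauchy–Schwarz and square integrability. So replacing $F$ by $\tilde F$ changes $W$ by $o(\delta^4)$, and (7) follows by linearity.

By (7), $V_{12}+V_{21}$ is smaller at $t=\frac34$ than at $t=\frac12$, by an amount of order $\delta^5$. Then (6) gives, for some $c>0$ and all small $\delta$,

$$\|H(\tfrac12)\|^2-\|H(\tfrac34)\|^2\ge c\,\delta^{11}-O(\delta^{12})>0 .$$

This is the stated inequality. The local maximum exists because $\sigma(\theta^*+\frac\pi3)=\sigma(\theta^*+\frac\pi6)$. ∎

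### D. Proof of Corollary 1

The multilinear form defining $\sigma(\mathbf R)$ is weakly continuous on a product of unit balls, since $h$ is an $L^2$ limit of finite sums of products. So the maximum is attained. Since $h>0$, it is attained at nonnegative $u_i$.

Let $(e_1,\dots,e_d)$ be the direction of the source line in the current frame, and rotate in the plane of coordinates 1 and 2. Let $\mathbf w_k$ denote the last $d-2$ coordinates of source $k$, which do not change. For $U=u_3\otimes\dots\otimes u_d\ge0$ of unit norm, integration against $U$ leaves a planar field with laws

$$F_k^U(p)=\int F_k(p+\|\mathbf w-\mathbf w_k\|^2)\,U(\mathbf w)\,d\mathbf w .$$

These are square integrable by Cauchy–Schwarz. Being nonincreasing, they are finite on $(0,\infty)$, and they are continuous by dominated convergence. They satisfy (2) by Fubini's theorem.

If $(e_1,e_2)=(0,0)$, the rotation has no effect. Otherwise, by Theorem 1, the planar singular value $\sigma_U$ is strictly decreasing in the misalignment $\vartheta\in[0,\frac\pi4]$ of $(e_1,e_2)$. For $\vartheta<\vartheta'$, choose $U$ optimal at $\vartheta'$. Then

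$$\sigma(\vartheta)\ge\sigma_U(\vartheta)>\sigma_U(\vartheta')=\sigma(\vartheta').$$

The same holds in every coordinate plane. Hence a frame with two nonzero $e_i$ is not a local maximum.

In the sweep, a rotation occurs only when both components are nonzero, and it makes one of them zero. Zero components therefore stay zero, and exactly one nonzero component remains at the end. The sweep never decreases $\sigma$, and all aligned frames have the same value by symmetry. So they are global maxima. ∎

### E. Proof of Theorem 3

*1) Construction.* Let $\vartheta=\theta-\theta^*\in[0,\frac\pi4]$ and $(a,b)=(\cos\vartheta,\sin\vartheta)$. By Hecke's theorem [13], the arguments of the Gaussian primes are dense in the circle. So there is a prime $n=i^2+j^2$, with $i\ge j>0$, such that $\vartheta_1=\arctan(j/i)$ is within $\eta/2$ of $\vartheta_0$. (For $\vartheta_0=\frac\pi4$, simply take $n=2$.)

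Let $L=\pi\sqrt n$. The representation of a prime as a sum of two squares is unique, so $\cos^2(La)+\cos^2(Lb)$ attains its maximum $2$ only at $\vartheta_1$. Choose a nonzero smooth $\chi$ supported so close to $1$ that all maximizers of

$$\Theta(\vartheta)=\int\chi(x^2)^2\big[\cos^2(Lax)+\cos^2(Lbx)\big]dx$$

lie within $\eta/4$ of $\vartheta_1$. Define

$$F(p)=\pi^{-1/2}e^{-p/2}+c\,\omega^{-1}\chi(p)\cos\omega p .$$

For a small fixed $c>0$ and all large $\omega$, this function is positive and strictly decreasing. Place the sources at $\pm L\mathbf e/(2\omega)$. All estimates below are uniform in $\vartheta$ as $\omega\to\infty$.

*2) Expansion.* Write $\frac12H=H_0+c\,\omega^{-1}V$. Here $H_0$ and $V$ are the averages, over the two sources, of the Gaussian term and of $\chi(p)\cos\omega p$. We have $\|V\|=O(1)$.

The operator $H_0$ has rank at most two, and its singular vectors are the normalized sums and differences of the shifted Gaussians, as in [3]. Its second singular value is $O(\omega^{-2})$. Its first therefore satisfies $\sigma_0^2=C_\omega+O(\omega^{-4})$, where $C_\omega=\|H_0\|_{\mathrm F}^2=1+O(\omega^{-2})$ does not depend on $\vartheta$. The dominant singular vectors $u_0,v_0$ equal $\pi^{-1/4}e^{-x^2/2}+O(\omega^{-2})$, together with their derivatives, on compact sets.

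Since $\chi$ vanishes near $0$, integration by parts in the radial variable gives $\langle u_0,Vv_0\rangle=O(\omega^{-3})$. Stationary phase in $y$ gives

$$(Vv_0)(x)=\pi^{1/4}\omega^{-1/2}\chi(x^2)\cos(\omega x^2+\tfrac\pi4)\cos(Lax)+O(\omega^{-3/2}),$$

and $Vv_0$ is supported in a fixed bounded set. The same formula holds for $V^*u_0$ with $b$ in place of $a$. Therefore

$$\|Vv_0\|^2+\|V^*u_0\|^2=\frac{\sqrt\pi}{2\omega}\Theta(\vartheta)+O(\omega^{-2}).$$

Relative to $u_0$, $v_0$ and their orthogonal complements,

$$\tfrac12H=\begin{pmatrix}\sigma_0+O(\omega^{-4})&\mathbf r^*\\\mathbf g&B\end{pmatrix},\qquad\|\mathbf r\|,\|\mathbf g\|=O(\omega^{-3/2}),\quad\|B\|=O(\omega^{-1}).$$

In $\frac14H^*H$, the corner entry is $\sigma_0^2+\|\mathbf g\|^2+O(\omega^{-4})$. The off-diagonal block has squared norm $\|\mathbf r\|^2+O(\omega^{-4})$, and the remaining block is $O(\omega^{-2})$. The Schur complement equation for the top eigenvalue yields

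$$\tfrac14\sigma(\theta)^2=\sigma_0^2+\|\mathbf g\|^2+\|\mathbf r\|^2+O(\omega^{-4})=C_\omega+\frac{c^2\sqrt\pi}{2\omega^3}\Theta(\vartheta)+O(\omega^{-4}).$$

For large $\omega$, every maximizer of $\sigma$ is thus within $\eta/4$ of a maximizer of $\Theta$. ∎

### F. Proof of Proposition 1

(a) The kernel $F_k(x^2+y^2)$ is a mixture of the kernels $e^{-\gamma x^2}e^{-\gamma y^2}$. It defines a positive semidefinite operator $G_k$ with finite trace $\int F_k(2x^2)\,dx$. The triangle inequality gives $\|H(t)\|_*\le\sum_k\operatorname{tr}G_k$. Equality holds at $t=\frac12$, where every $B_k$ is positive semidefinite. By Theorem 1, $t=\frac12$ is also the unique minimizer of $\|H(t)\|$.

(b) Put a source with law $e^{-p/2}+\mu\sum_{j=2}^ne^{-\gamma_jp}$ at the origin, where $\mu>0$ and $\frac12,\gamma_2,\dots,\gamma_n$ are distinct. Let $G\succeq0$ be its operator, $\phi$ the dominant unit eigenfunction, and $\Pi$ the orthogonal projection onto its range. Note that $\Pi$ does not depend on $\mu$.

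A weak Gaussian source with frame coordinates $(x,y)$ adds $\epsilon f\otimes g$, where $f$ and $g$ are unit-norm Gaussians centered at $x$ and $y$. At $\epsilon=0+$, the derivative of the dominant singular value is $\langle\phi,f\rangle\langle\phi,g\rangle$. The derivative of the nuclear norm is [14]

$$\langle\Pi f,\Pi g\rangle+\|f-\Pi f\|\,\|g-\Pi g\|.$$

Let the weak source be narrow, with $\zeta=(\int f)^2\to0$. Then

$$\partial_\epsilon\log\rho\,\big|_{0+}=-\frac1{\operatorname{tr}G}+\zeta\left[\frac{\phi(x)\phi(y)}{\|G\|}+\frac{T(x,y)}{2\operatorname{tr}G}\right]+o(\zeta),$$

where $T(x,y)=\Pi(x,x)+\Pi(y,y)-2\Pi(x,y)$. As $\mu\to0$, the product $\phi(x)\phi(y)$ tends to a function of $x^2+y^2$. So it suffices to find $\Pi$, $x$ and $y$ with

$$T(x,y)>T(\sqrt{x^2+y^2},0).$$

As all $\gamma_j\to\frac12$, the kernel $\Pi(x,y)$ tends to $\sum_{j<n}\psi_{2j}(x)\psi_{2j}(y)$, where $\psi_j$ are the Hermite functions. By the classical Hermite asymptotics at the origin [15],

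$$\frac\pi{2\sqrt n}\sum_{j<n}\psi_{2j}\Big(\frac x{2\sqrt n}\Big)\psi_{2j}\Big(\frac y{2\sqrt n}\Big)\longrightarrow\int_0^1\cos x\xi\,\cos y\xi\,d\xi .$$

It therefore suffices to check the strict inequality for $T_\infty(x,y)=\int_0^1(\cos x\xi-\cos y\xi)^2d\xi$. With $(x,y)=(\frac{5\pi}2,\pi)$ and $r=\frac\pi2\sqrt{29}$,

$$T_\infty(x,y)=1+\frac{20}{21\pi}>1.30,\qquad T_\infty(r,0)=\frac32-\frac{2\sin r}r+\frac{\sin2r}{4r}<1.28 .$$

Choosing $n$, the $\gamma_j$, $\mu$, $\zeta$ and $\epsilon$ in this order completes the proof. ∎

### G. Proof of Theorem 4

*1) Smoothing preserves admissibility.* First let $F$ be smooth as in Appendix A. Use the notation there with $n=2$, $\beta=0$, $\ell_1=0$, $\ell_2=1$ and $\Phi=F(p_1)e^{-\gamma p_2}$. The smoothed law is $\tilde F(t)=\frac\gamma\pi(E_1(t)E_2(0)\Phi)(\mathbf 0)$. Since $D_2\Phi=\gamma\Phi$, (4) gives

$$q(-\partial_t)^2\tilde F=\frac\gamma\pi\big(E_1(t)E_2(0)J_1^4\,\tilde q(D_1)^2\Phi\big)(\mathbf 0),\qquad\tilde q(x)=(x+\gamma)^2\,q\Big(\frac{\gamma x}{x+\gamma}\Big).$$

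The polynomial $\tilde q$ has degree at most two, so the right side is nonnegative.

For general $F$, the smoothed laws of $F_\epsilon$ converge uniformly, so (2) passes to the limit. The function $\tilde F$ is positive, convex and square integrable, and hence decreasing.

Theorem 1 therefore applies to $h*\kappa$. Its strict monotonicity gives

$$\Delta=\frac4\pi\int_0^{\pi/8}\big[\tilde\sigma(\theta^*+\vartheta)-\tilde\sigma(\theta^*+\tfrac\pi4-\vartheta)\big]\cos4\vartheta\,d\vartheta>0 .$$

*2) Error bound.* Let $c=\frac2\pi\int_0^{\pi/2}\tilde\sigma(\theta)e^{4i\theta}d\theta$, and define $\hat c$ likewise from $\hat\sigma$. By symmetry, $c=\Delta e^{4i\theta^*}$.

The Frobenius norm dominates the operator norm and is rotation invariant, so $|\hat c-c|\le\|\hat h-h*\kappa\|_2$. The angle between $\hat c$ and $c$ is at most $\pi|\hat c-c|/|c|$. Hence

$$|\hat\theta-\theta^*|\le\frac\pi{4\Delta}\|\hat h-h*\kappa\|_2 .$$

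The estimate $\hat h$ is an average of $M$ independent terms with mean $(h\mathbb 1_{\mathcal A})*\kappa$. Its squared bias is at most $\int_{\mathbb R^2\setminus\mathcal A}h^2$. Its variance is at most $|\mathcal A|^2\|\kappa\|_2^2\,\mathbb EY_1^2/M$. Substituting $\|\kappa\|_2^2=\gamma/(2\pi)$ and $\mathbb EY_1^2\le\|h\|_2^2/|\mathcal A|+\nu^2$ gives the bound. ∎

## References

[1] X. Sheng and Y.-H. Hu, "Maximum likelihood multiple-source localization using acoustic energy measurements with wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[2] S. Choudhary, N. Kumar, S. Narayanan, and U. Mitra, "Active target localization using low-rank matrix completion and unimodal regression," arXiv:1601.07254, 2016.

[3] J. Chen and U. Mitra, "Rotated eigenstructure analysis for source localization without energy-decay models," arXiv:1701.08174, 2017.

[4] J. Chen and U. Mitra, "Unimodality-constrained matrix factorization for non-parametric source localization," arXiv:1711.07457, 2017.

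[5] R. Zhang, J. Chen, Y. Xie, A. Shapiro, and U. Mitra, "Testing rank of incomplete unimodal matrices," arXiv:2101.10515, 2021.

[6] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

[7] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities," *Ann. Probab.*, vol. 46, 2018.

[8] A. Malliaris, "Monotonicity of functionals associated to product measures via their Fourier transform and applications," arXiv:2504.06172, 2025.

[9] N. Lupu-Gladstein, A. Hertz, K. Heshami, and A. Z. Goldberg, "Entanglement, loss, and quantumness: When balanced beam splitters are best," arXiv:2411.03423, 2024.

[10] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

[11] D. Brydges, J. Fröhlich, and T. Spencer, "The random walk representation of classical spin systems and correlation inequalities," *Comm. Math. Phys.*, vol. 83, 1982.

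[12] R. Schaback and Z. Wu, "Operators on radial functions," *J. Comput. Appl. Math.*, vol. 73, 1996.

[13] E. Hecke, "Eine neue Art von Zetafunktionen und ihre Beziehungen zur Verteilung der Primzahlen II," *Math. Z.*, vol. 6, 1920.

[14] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975, Ch. VIII.
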